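# Norm-Based Screening Under Data Poisoning: Bounded, but Exponentially Far from the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Norm-based screening (NBS) protects distributed gradient descent by discarding the longest gradients. Zhou, Xu, Wang and Tian showed that byzantine workers defeat it once they form a third of the network. Their attack negates an honest gradient in every round, which a worker that merely holds corrupted data cannot do in a strongly convex problem. We determine how much of their guarantee survives against such data poisoning. For a poisoned fraction between 1/3 and 1/2, we construct a two-dimensional quadratic problem with identical honest workers on which NBS ends up $e^{\Omega(\sqrt\kappa)}$ times farther from the optimum than it started, where $\kappa$ is the condition number. We prove a matching upper bound $e^{O(\sqrt\kappa)}$ in every dimension. Thus poisoning can cause divergence only from 1/2 on, while byzantine attacks can do so above 1/3. When the honest workers share a minimizer but their gradients need not be close, a small poisoned fraction $\alpha$ suffices, and the worst-case factor is $e^{\Theta(\alpha\kappa)}$.

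## I. Introduction

In distributed learning, a server updates a model using gradients reported by workers, some of which may be faulty. Faults are usually modeled as byzantine, so that a faulty worker may send anything. A milder fault is data poisoning. A poisoned worker runs the prescribed code on a dataset that was altered before training.

Zhou et al. [1] analyze gradient descent with NBS for Wasserstein distributionally robust learning. They prove convergence to a neighborhood of a stationary point when the faulty fraction $\alpha$ is below 1/3. For strongly convex objectives they bound the distance to the optimum when $\alpha<1/(1+2\kappa)$. They also give a counterexample to the earlier belief that NBS tolerates every $\alpha<1/2$.

In that counterexample, the faulty workers report the gradient of a concave function. In the convex setting of [1], however, every dataset produces a convex local loss. A poisoned worker's outward push therefore cannot grow as the model moves outward along a ray, while the honest restoring force does grow. One might expect poisoning to be able to stall NBS beyond 1/3, but not to make the model much worse than its initialization.

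**Our work.** We show that poisoning can make the model exponentially worse, and we find the order of the exponent. Our contributions are as follows.

1. For $1/3<\alpha<1/2$ and at least $\sqrt\kappa$ workers, we give fixed quadratic and linear losses in the plane that multiply the initial error by $e^{\Omega(\sqrt\kappa)}$. The example can be realized under the assumptions of [1], with either of its step sizes.
2. We prove that no poisoning attack with $\alpha<1/2$ achieves more than $e^{O(\sqrt\kappa)}$. Both bounds are given by the same finite product, so they also describe small networks.
3. If the honest gradients need not be uniformly close, but the honest losses share a minimizer, we show that the worst-case factor is $e^{\Theta(\alpha\kappa)}$ for $1/\kappa\ll\alpha\le1/3$ in large networks.

**Notations.** The norm $\|\cdot\|$ is Euclidean, and $a_+=\max\{a,0\}$.

## II. Related Work

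### A. Guarantees for NBS

NBS is studied by Ghosh et al. [2] and, as comparative gradient elimination, by Gupta and Vaidya [3] and Liu et al. [4]. The last two works assume redundancy among the honest losses and a faulty fraction of order at most $1/\kappa$. Error bounds and breakdown points under heterogeneity, for general robust methods, appear in [5], [6], and [7] relates robust aggregation to inexact gradients. These works allow arbitrary faulty messages. We know of no earlier bound, upper or lower, on the growth of the error of NBS under poisoning beyond its byzantine breakpoint.

### B. Poisoning Versus Byzantine Attacks

Farhadkhani et al. prove an equivalence between the two threats in personalized learning [8], and show that byzantine-robust methods can be optimal against poisoning as well [9]. Boudou et al. separate the threats in terms of stability and generalization [10], and study how non-affine aggregation interacts with convexity [11]. Our separation concerns the optimization error, which is finite under one threat and infinite under the other.

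The idea of widening a filter's acceptance region step by step is known from attacks on anomaly detectors [12], [13]. Those attackers inject new data over time. In our examples all losses are fixed in advance, and the training dynamics bring the poisoned workers in one after another.

## III. Norm-based Screening (NBS)

Given $m$ messages $g_1,\dots,g_m$ and a screening fraction $\beta$, NBS retains the $n=(1-\beta)m$ messages of smallest norm and outputs their average $G$. Ties are broken arbitrarily. We write $p=\alpha m$ for the number of faulty workers. As in [1], we take $\beta\ge\alpha$ and set
$$C_\alpha=\frac{2\alpha}{1-\beta}=\frac{2p}{n}.$$
For $\beta=\alpha$, the range $1<C_\alpha<2$ is exactly $1/3<\alpha<1/2$.

We use two properties of the rule.

- **(N1)** No retained message is longer than the longest honest message, because there are $m-p\ge n$ honest workers.
- **(N2)** A message $g$ is retained if at most $n$ messages, including itself, have norm at most $\|g\|$.

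## IV. Problem Statement

**Basic setting.** The objective $F$ is $\mu$-strongly convex and $L$-smooth, with minimizer $\theta^*$ and condition number $\kappa=L/\mu$. The server runs
$$\theta_{t+1}=\theta_t-\eta_tG_t,\qquad 0<\eta_t\le 1/L,\qquad \sum_t\eta_t=\infty, \tag{1}$$
where $G_t$ is the NBS output in round $t$.

**Poisoning attack.** The adversary assigns each faulty worker $i$ a convex $L$-smooth loss $F_i$ before training. It takes no further action.

**Goal.** We ask how large $\|\theta_t-\theta^*\|$ can become and remain. For $n/2<p<n$, the answer is expressed through the product
$$P(x)=\prod_{n-p\,\le\, k\,<\,n/2}\Big(1+\frac xk\Big) \tag{2}$$
over integers $k$. It has $p-\lfloor n/2\rfloor$ factors, one for each poisoned worker beyond the byzantine breakpoint.

## V. Proposed Construction

Let $n/2<p<n$ and $\kappa\ge13$. Rescaling all losses lets us take $L=5/4$. Put $\delta=5/(4\sqrt\kappa)$ and write $\theta=(x,y)$. The construction has three components.

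**Honest workers.** Every honest worker has the loss
$$F(x,y)=\tfrac12(\delta x)^2+\tfrac12(y+\delta x)^2. \tag{3}$$
Its Hessian has trace $1+2\delta^2\le L$ and determinant $\delta^2$. Its eigenvalues therefore lie in $[\delta^2/L,L]=[L/\kappa,L]$. The minimizer is $\theta^*=0$.

**Anchors.** A group of $h=\lfloor n/2\rfloor$ poisoned workers has the loss $y^2/2$. This loss is also minimized at $\theta^*$. Its purpose is to keep the model away from the valley $y=-\delta x$ of $F$. There the honest gradient is of order $\sqrt\kappa$ times longer than its $x$-component, so the screening threshold is high although the restoring force is weak.

**Pushers.** The other $J=p-h$ poisoned workers have the losses $-b_ix$, for $i=1,\dots,J$. Given a scale $b>0$, put $B_0=c_0=0$ and
$$k_i=n-h-i,\quad b_i=\max\{b,c_{i-1}\},\quad B_i=B_{i-1}+b_i,\quad c_i=\frac{B_i}{4\delta k_i}. \tag{4}$$
These values ensure that the first $i$ pushers move the model outward for as long as pusher $i+1$ is screened.

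## VI. Error Analysis

### A. Preliminaries

*Assumption 1:* For each poisoned worker $i$ there is a fixed convex $L$-smooth function $F_i$ such that its message in round $t$ is within $\Delta$ of $\nabla F_i(\theta_t)$.

*Assumption 2:* Each honest message in round $t$ is within $\Delta$ of $\nabla F(\theta_t)$.

Both hold in the convex setting of [1], with $L=L_F$ and $\Delta=L_{\theta z}\varepsilon+\sigma$ in its notation. Indeed, its surrogate loss is convex and $L_F$-smooth for every data point [1, Appendices B and E], and the error bounds are in [1, Appendix C]. In all our examples, workers report exact gradients of their own losses.

The first lemma combines the bound of [1, Lemma 2] with the classical analysis of descent under relative errors [14]. We do not claim it as new. Its proof is in Appendix A.

**Lemma 1.** *Suppose that Assumption 2 holds and that at most $Cn/2$ faulty messages are retained in round $t$, where $0\le C<1$. With $E=\Delta^2/(2\mu(1-C)^2)$,*
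$$F(\theta_{t+1})-F(\theta^*)-E\le\big(1-\eta_t\mu(1-C)\big)\big(F(\theta_t)-F(\theta^*)-E\big).$$

The second lemma limits how far a sequence can climb when each increase must be paid for by finitely many workers, each with a fixed scale $s_i$. Its proof is in Appendix B.

**Lemma 2.** *Let $\rho,q>0$, $0\le p'<n$ and $0<s_1\le\dots\le s_{p'}$. Let $r_0,\dots,r_T\ge0$ satisfy $r_0\le\rho$ and $r_{t+1}\le2.1\max\{r_t,\rho\}$. Suppose that whenever $\rho\le r_t<r_{t+1}$, some $j\in\{1,\dots,p'\}$ satisfies*
$$(n-j)\max\{r_t,s_j\}<q\sum_{i\le j}\min\{0.4\,r_t,\ s_i\}. \tag{5}$$
*Put $U_j=\big(n\rho+q\sum_{i\le j}s_i\big)/(n-j)$. Then, for every $j_0\in\{0,\dots,p'\}$,*
$$\max_{t\le T}r_t\le2.1\,U_{j_0}\prod_{k=n-p'}^{n-j_0-1}\Big(1+\frac{q+1}{k}\Big)^2.$$

### B. Main Theorems

#### 1) Lower Bound

Our first theorem describes the construction of Section V. It is proved in Appendix C.

**Theorem 1.** *Let $n/2<p<n$ and $\kappa\ge13$, and suppose that $P_0:=P(\sqrt\kappa/10)\ge4$. There are instances satisfying Assumptions 1 and 2 for which the following hold, for all step sizes in (1) and all tie-breaking rules.*

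*(a) In dimension two, with $\Delta=0$ and $\theta^*=0$, every initialization in $[1,P_0]\times[0,P_0/(2\sqrt\kappa)]$, and in particular $\theta_0=(1,0)$, gives*
$$\liminf_{t\to\infty}\|\theta_t-\theta^*\|\ge P_0/2.$$

*(b) In dimension three, for any $\Delta>0$, the initialization $\theta_0=\theta^*$ gives*
$$\liminf_{t\to\infty}\|\theta_t-\theta^*\|\ge\frac{n-p}{m-p}\cdot\frac{\Delta}{\sqrt{\mu L}}\cdot P_0.$$

The example also fits the distributionally robust framework of [1], as shown in Appendix D.

**Proposition 1.** *There are a loss $f(\theta;z)$, a penalty $\lambda$ and a clean dataset satisfying Assumptions 1–5 and 7 of [1], with $\sigma=0$ and $L_F/\lambda_F\le4\kappa$, that have the following property. After the data of $p$ workers are replaced, Algorithm 2 of [1] with exact inner maximization satisfies the conclusion of Theorem 1(a). This holds for both step sizes $1/L_F$ and $2/(L_F+\lambda_F)$.*

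#### 2) Upper Bound

Up to the constants in the exponent and a factor polynomial in $\kappa$, no attack does better. The proof is in Appendix E.

**Theorem 2.** *Let $n/2<p<n$. Under Assumptions 1 and 2, in any dimension,*
$$\sup_t\|\theta_t-\theta^*\|\le91\sqrt\kappa\;P(21\sqrt\kappa)^2\,\max\Big\{\sqrt\kappa\,\|\theta_0-\theta^*\|,\ \frac{10n\Delta}{\mu}\Big\}.$$

#### 3) Honest Losses with a Common Minimizer

Assumption 2 excludes honest quadratic losses with different Hessians. The following alternative covers, for example, noiseless least squares with full-rank local designs.

*Assumption 3:* Each honest worker reports the exact gradient of its own $\mu$-strongly convex, $L$-smooth loss, and all these losses are minimized at $\theta^*$.

The next theorem is proved in Appendix F.

**Theorem 3.** *Let $p<n$. Under Assumption 3 and Assumption 1 with $\Delta=0$,*
$$\sup_t\|\theta_t-\theta^*\|\le2.1\Big(\frac n{n-p}\Big)^{42\kappa}\|\theta_0-\theta^*\|.$$
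*Conversely, suppose that $N:=\big\lfloor p/\lceil7n/\kappa\rceil\big\rfloor\ge5$. Then there are such an instance in dimension one and a point $\theta_0\ne\theta^*$ for which all step sizes in (1) give*
$$\liminf_{t\to\infty}\|\theta_t-\theta^*\|\ge(3/2)^{N-6}\,\|\theta_0-\theta^*\|.$$

**Observations.** Let $\mathcal A$ be the supremum of $\limsup_t\|\theta_t-\theta^*\|/\|\theta_0-\theta^*\|$ under Assumptions 1 and 2 with $\Delta=0$. Under the hypotheses of Theorem 1,
$$\tfrac12P(\sqrt\kappa/10)\le\mathcal A\le91\,\kappa\,P(21\sqrt\kappa)^2. \tag{6}$$

- For fixed $\alpha,\beta$ with $1<C_\alpha<2$ and $m\ge\sqrt\kappa$, this gives $\ln\mathcal A=\Theta(\sqrt\kappa)$ as $\kappa\to\infty$.
- As $m\to\infty$, $P(x)$ tends to $(2-C_\alpha)^{-x}$. For $\beta=\alpha$ and large networks, up to the prefactors in (6),
$$\mathcal A=\Big(\frac{1-\alpha}{2(1-2\alpha)}\Big)^{\Theta(\sqrt\kappa)}.$$
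- For a fixed network, each poisoned worker beyond the breakpoint multiplies the lower bound by a factor of order $\sqrt\kappa$.
- For $m=1000$, $\alpha=\beta=0.4$ and $\kappa=10^6$, the lower bound is at least $\frac12(4/3)^{100}>10^{12}$.

Under Assumption 3, take $n\ge\kappa$ and $C_\alpha\le1$. Then $N\ge C_\alpha\kappa/16-1$ and $n/(n-p)\le e^{C_\alpha}$. The worst-case factor is therefore $e^{\Theta(C_\alpha\kappa)}$ once $C_\alpha\kappa$ exceeds an absolute constant.

### C. The Two Breakpoints of NBS

Take $\beta=\alpha$ and Assumption 2 with $\Delta=0$. The behavior of (1) is as follows.

| Faulty fraction | Byzantine attack | Data poisoning |
|---|---|---|
| $\alpha<1/3$ | converges to $\theta^*$ | converges to $\theta^*$ |
| $1/3<\alpha<1/2$ | can diverge | bounded, with worst case (6) |
| $\alpha\ge1/2$ | can diverge | can diverge |

The first row is Lemma 1 with $C=C_\alpha$, which needs no condition relating $\alpha$ to $\kappa$.

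For the divergence claims, take $F(x)=x^2/2$. If $n/2<p<n$, byzantine workers send $-cx$ with $(n-p)/p<c<1$, as in [1]. They are all retained, and $G$ is a fixed negative multiple of $x$. If $p\ge n$, poisoned workers with the loss $-bx$, where $0<b<x_0$, fill the retained set forever.

Under poisoning, 1/3 is thus the breakpoint for convergence, and 1/2 is the breakpoint for boundedness.

### D. Discussion

**The limit on improving [1].** Replacing byzantine workers by poisoned ones does give a finite guarantee for every $\alpha<1/2$. By Theorem 1 and Proposition 1, no such guarantee beyond 1/3 can be polynomial in $\kappa$ uniformly in the number of workers. Theorem 1(b) shows that a perfect initialization does not help once the honest workers differ.

**Scope.** The results concern iteration (1), and they are not lower bounds for other aggregation rules. The upper bounds require $\eta_t\le1/L$. We determine the exponents up to absolute constant factors and leave the sharp constants open.

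## VII. Conclusion

We have determined the order of the worst-case error exponent of NBS under data poisoning, in the range where byzantine workers can make it diverge. Convexity of the poisoned losses keeps the iterates bounded up to a poisoned fraction of 1/2. The bound is nevertheless exponential in $\sqrt\kappa$, and a planar example with fixed quadratic and linear losses attains this order.

## Appendix A: Proof of Lemma 1

Write $g=\nabla F(\theta_t)$. By (N1), a retained faulty message is within $2\|g\|+\Delta$ of $g$. Hence $\|G_t-g\|\le C\|g\|+\Delta$, and convexity of the square gives
$$\|G_t-g\|^2\le C\|g\|^2+\frac{\Delta^2}{1-C}.$$
By smoothness and $\eta_t\le1/L$,
$$F(\theta_{t+1})\le F(\theta_t)-\frac{\eta_t}2\big(\|g\|^2-\|G_t-g\|^2\big)\le F(\theta_t)-\frac{\eta_t}{2}\Big((1-C)\|g\|^2-\frac{\Delta^2}{1-C}\Big).$$
The claim follows from $\|g\|^2\ge2\mu(F(\theta_t)-F(\theta^*))$. ∎

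## Appendix B: Proof of Lemma 2

The sequence $U_j$ is increasing and $U_0=\rho$. For $j\ge j_0$, define
$$V_j=U_{j_0}\prod_{k=n-j}^{n-j_0-1}\Big(1+\frac{q+1}k\Big)^2.$$
Let $j'$ be the largest index in $\{j_0,\dots,p'\}$ with $U_{j'}\le V_{j'}$. It exists because $U_{j_0}=V_{j_0}$. Put $U=U_{j'}$. Since $U\le V_{p'}$, it suffices to show that $r_t\le2.1U$ for all $t$.

Otherwise, take the first $t$ with $r_{t+1}>2.1U$. The step bound and $U\ge\rho$ give $U<r_t\le2.1U$. So (5) holds for some $j$. It implies $r_t<U_j$, and hence $j>j'$.

Put $d=j-j'$ and $\xi=d/(n-j)$. In (5), bound the first $j'$ summands by $s_i$ and the other $d$ by $0.4r_t\le U$. This gives
$$(n-j)s_j\le(n-j')U+qdU,\qquad\text{that is,}\qquad s_j\le\big(1+(q+1)\xi\big)U.$$
Consequently,
$$U_j\le\frac{(n-j')U+qds_j}{n-j}=(1+\xi)U+q\xi s_j\le\big(1+(q+1)\xi\big)^2U.$$

The polynomial $\pi(x)=\prod_{k=n-j}^{n-j'-1}(1+x/k)$ is convex on $[0,\infty)$. It satisfies $\pi(0)=1$ and, by telescoping, $\pi(1)=1+\xi$. Therefore $\pi(q+1)\ge1+(q+1)\xi$. We obtain $U_j\le\pi(q+1)^2V_{j'}=V_j$, which contradicts the maximality of $j'$. ∎

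## Appendix C: Proof of Theorem 1

We use the normalization $L=5/4$, so $\eta_t\le4/5$ and $\delta^2\le1/8$.

For part (a), take the instance of Section V with $b=\delta/2$.

For part (b), take $b=\Delta(n-p)/(m-p)$ and add a third coordinate $\zeta$. Honest worker $i$ gets the additional loss $\zeta^2/2+\sigma_i\zeta$, where the $m-p$ numbers $\sigma_i$ are equally spaced from $-\Delta$ to $\Delta$. The average honest loss is (3) plus $\zeta^2/2$, and Assumption 2 holds. The poisoned losses do not depend on $\zeta$.

**Growth of the scales.** The numbers $k_1>\dots>k_J$ are exactly the indices in (2), and $k_1\le h$. From (4) and $b_i\ge(b+c_{i-1})/2$,
$$b+c_i\ge b+c_{i-1}+\frac{b_i}{4\delta k_i}\ge(b+c_{i-1})\Big(1+\frac{\sqrt\kappa}{10k_i}\Big).$$
Thus $c_J\ge b(P_0-1)\ge\frac34bP_0$. Setting $\bar u=\frac83c_J$, we have
$$\bar u\ge2bP_0,\qquad B_J=\tfrac32\delta k_J\bar u. \tag{7}$$

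Write $u=\delta x$ and $v=y+u$. Let $\underline u=2b$ in part (a) and $\underline u=0$ in part (b). We will show that the region
$$\Omega=\{\underline u\le u\le\bar u,\quad -u/2\le y\le\bar u/2\}$$
is invariant. By (7), it contains the stated initial points.

**The retained messages.** In $\Omega$ we have $v\ge u/2\ge0$ and $|y|\le v$. The first two coordinates of every honest message are $(\delta(u+v),v)$. We claim that every poisoned message of norm at most $\max\{b,v\}$ is retained.

- If $v\ge b$, such a message is strictly shorter than all honest messages. Since $p<n$, (N2) applies. This covers part (a), where $v\ge u/2\ge b$.
- If $v<b$, we are in part (b). At most $n-p$ honest workers satisfy $|\zeta+\sigma_i|\le b$, because any $n-p+1$ of the $\sigma_i$ span a length of at least $2\Delta(n-p)/(m-p-1)>2b$. Again (N2) applies.

In particular, all anchors and the first pusher are retained. Let $k$ be the number of retained honest workers, and let $B$ be the sum of $b_i$ over the retained pushers. Then $k_J\le k\le h$ and $B\le B_J$. With $\gamma=\eta_t/n$, the next iterate satisfies
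$$u^+=u+\gamma\delta\big(B-k\delta(u+v)\big),\qquad y^+=\big(1-\gamma(k+h)\big)y-\gamma ku. \tag{8}$$

**Case 1: some pusher is screened.** Let $i+1\ge2$ be the first such index. Then $b_{i+1}>\max\{b,v\}$, so $c_i=b_{i+1}>v$. Also $B\ge B_i$, $k\le k_i$ and $u+v\le3v$. Therefore
$$u^+-u\ge\gamma\delta(B_i-3\delta k_ic_i)=\gamma\delta B_i/4\ge\gamma\delta b/4. \tag{9}$$

**Case 2: all pushers are retained.** By (7), (8) and $y\le\bar u/2$,
$$u^+-u=\gamma\delta^2k_J\big(\tfrac32\bar u-2u-y\big)\ge2\gamma\delta^2k_J\big(\bar u/2-u\big). \tag{10}$$

**Invariance.** Note that $2\gamma\delta^2k_J\le1$ and $\gamma(k+h)\le4/5$. We check the four constraints.

1. By (9) and (10), $u^+\ge\min\{u,\bar u/2\}\ge\underline u$.
2. Since $B\le B_J$, $k\ge k_J$ and $u+v\ge\frac32u$, we have $u^+\le u+\frac32\gamma\delta^2k_J(\bar u-u)\le\bar u$.
3. By (8), $y^+\le\max\{y,0\}\le\bar u/2$.
4. Put $w=y+u/2\ge0$. In Case 2, $u^+-u=\gamma\delta^2k_J\big(\frac32(\bar u-u)-w\big)$. So $u^+-u\ge-\gamma\delta^2k_Jw$ in both cases. Using $k\le h$,
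$$w^+=\big(1-\gamma(k+h)\big)w+\frac{\gamma(h-k)u}{2}+\frac{u^+-u}2\ge\Big(\frac15-\frac{\delta^2}{2}\Big)w\ge0.$$

**The limit.** Let $d_t=(\bar u/2-u_t)_+$, so that $d_t\le\bar u/2$. By (9) and (10), $d_{t+1}\le(1-c\eta_t)d_t$, where
$$c=\frac1n\min\Big\{\frac{\delta b}{2\bar u},\ 2\delta^2k_J\Big\}>0.$$
Since $\sum_t\eta_t=\infty$, we get $d_t\to0$. Hence
$$\liminf_t x_t\ge\frac{\bar u}{2\delta}\ge\frac{bP_0}{\delta}.$$
Substituting the two values of $b$, and using $\delta=\sqrt{\mu L}$ in part (b), proves both claims. They are unchanged when all losses and $\Delta$ are multiplied by a common factor. ∎

## Appendix D: Proof of Proposition 1

Let $F_1,\dots,F_p$ be the poisoned losses of Theorem 1(a), and let $K$ be a closed ball with $\Omega$ in its interior. We first modify each $F_i$ outside $K$ so that it differs from $F$ by a bounded function.

The function $H_i=F_i+L\operatorname{dist}(\cdot,K)^2$ is convex and $3L$-smooth. Since $F\le L\|\cdot\|^2/2$, we have $H_i\ge F-c'$ for some $c'\ge0$. By strong convexity, we can choose $c\ge0$ so that $F+c$ lies above all tangent planes of $F_i$ at points of $K$.

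Let $\tilde F_i$ be the convex envelope of $\min\{H_i,F+c\}$. It has the following properties.

- It equals $F_i$ on $K$, since those tangent planes lie below both functions.
- It is $3L$-smooth, since its conjugate $\max\{H_i^*,F^*-c\}$ is $1/(3L)$-strongly convex.
- It satisfies $F-c'\le\tilde F_i\le F+c$. As $\tilde F_i-F$ is bounded and has a Lipschitz gradient, that gradient is bounded too.

Take a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[-2,2]$ and equals 1 near 0. Define
$$f(\theta;z)=F(\theta)+\sum_{i=1}^p\chi(z-5i)\big(\tilde F_i(\theta)-F(\theta)\big),$$
and use half the squared distance as the transportation cost.

For each $z$, this loss is a convex combination of $F$ and one $\tilde F_i$. It is therefore convex in $\theta$, and we may take $L_{\theta\theta}=3L$. The other three Lipschitz constants in [1, Assumption 1] are finite by the bounds above. Choose $\lambda>L_{zz}$ so large that
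$$3L\le L_F=L_{\theta\theta}+\frac{L_{\theta z}L_{z\theta}}{\lambda-L_{zz}}\le4L.$$

For a data point $z_0\in\{0,5,\dots,5p\}$, the inner objective $f(\theta;z)-\frac\lambda2(z-z_0)^2$ is strongly concave in $z$ and stationary at $z_0$. The surrogate loss is thus $F$ for $z_0=0$ and $\tilde F_i$ for $z_0=5i$.

Let all clean samples equal 0, so that $\sigma=0$ and $\lambda_F=\mu$. Replace the samples of poisoned worker $i$ by $5i$. On $\Omega$, all messages coincide with those in Appendix C. Both step sizes of [1] are at most $2/(3L)$, so that proof applies. ∎

## Appendix E: Proof of Theorem 2

We use two standard inequalities for a convex $L$-smooth function $H$ [15, Theorem 2.1.5]:
$$\langle\nabla H(\theta)-\nabla H(\theta'),\theta-\theta'\rangle\ge\tfrac1L\|\nabla H(\theta)-\nabla H(\theta')\|^2, \tag{11}$$
$$\langle\nabla H(\theta),\theta\rangle\ge H(\theta)-H(0)+\tfrac1{2L}\|\nabla H(\theta)\|^2\quad\text{if }\nabla H(0)=0. \tag{12}$$

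Translate so that $\theta^*=0$ and $F(0)=0$. Put $r_t=\|\theta_t\|$ and
$$\rho=\max\Big\{\sqrt\kappa\,r_0,\frac{10n\Delta}\mu\Big\},\qquad \ell_t=\max\Big\{\rho,\sqrt{2F(\theta_t)/\mu}\Big\},\qquad M=\sqrt{\mu L}.$$
If $\rho=0$, the iterates stay at 0 by (N1), so assume $\rho>0$. For a message $g_i$ in round $t$, define
$$D_i=-\langle g_i,\theta_t\rangle+\frac{\|g_i\|^2}{2L}.$$

**Three facts.** The argument rests on the following.

- **(F1)** $\max\{\rho,r_t\}\le\ell_t$, $\ \mu\le M\le L$, and $\Delta\le\mu\rho/30$.
- **(F2)** Every message retained in round $t$ has norm at most $\min\{M\ell_t,Lr_t\}+\Delta$.
- **(F3)** If $r_t\ge\rho$, every honest message has $D_i\le-\mu\ell_t^2/4$.

Fact (F1) follows from strong convexity and $n\ge3$. Fact (F2) follows from (N1), $\|\nabla F\|^2\le2LF$ and $\|\nabla F(\theta_t)\|\le Lr_t$. For (F3), $r_t\ge\rho$ gives $F(\theta_t)=\mu\ell_t^2/2$, and then (12) and Assumption 2 yield
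$$D_i\le-F(\theta_t)+2\Delta r_t+\frac{\Delta^2}{2L}\le-\frac{\mu\ell_t^2}4.$$

**The scale of a poisoned worker.** Fix a horizon $T$. Suppose that $p'\le p$ poisoned workers are retained at least once in rounds $0,\dots,T-1$. For each of them, let $s_i$ be the smallest value of $\ell_t$ over the rounds in which it is retained. Label them so that $s_1\le\dots\le s_{p'}$.

Consider a round with $r_t\ge\rho$, and drop the subscript $t$. We claim that each retained poisoned worker satisfies
$$D_i\le M\ell\min\{2r,5s_i\}. \tag{13}$$

By (F1) and (F2), $\|g_i\|\le1.1\min\{M\ell,Lr\}$. Hence $D_i\le1.55\,r\|g_i\|\le2M\ell r$.

For the other bound, let $\theta'$ be an iterate at which $s_i$ is attained. Write $g=\nabla F_i(\theta)$, $g'=\nabla F_i(\theta')$ and $g_i=g+e$. By Assumption 1, (F1) and (F2),
$$\|\theta'\|\le s_i\le\ell,\qquad\|g\|\le1.1M\ell,\qquad\max\{\|g'\|,\|g'+e\|\}\le Ms_i+3\Delta\le1.1Ms_i.$$
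Using $\frac12\|g_i\|^2\le\|g-g'\|^2+\|g'+e\|^2$ and (11), we get
$$\begin{aligned}
D_i&\le-\langle g+e,\theta\rangle+\langle g-g',\theta-\theta'\rangle+\|g'+e\|^2/L\\
&=-\langle g,\theta'\rangle-\langle g'+e,\theta\rangle+\langle g',\theta'\rangle+\|g'+e\|^2/L\\
&\le(1.1+1.1+1.1+1.21)M\ell s_i.
\end{aligned}$$
This proves (13).

**Rounds in which the distance grows.** The next iterate is the average of the points $\theta_t-\eta_tg_i$ over the retained workers. By convexity of the squared norm and $\eta_t\le1/L$,
$$r_{t+1}^2\le r_t^2+\frac{2\eta_t}n\sum_{i\text{ retained}}D_i.$$

Suppose that $\rho\le r_t<r_{t+1}$. The sum is then positive, so by (F3) some poisoned worker is retained. Let $j$ be the largest retained label. At least $n-j$ honest workers are retained, so (F3) and (13) give
$$(n-j)\frac{\mu\ell_t^2}4<M\ell_t\sum_{i\le j}\min\{2r_t,5s_i\}.$$
Since $\ell_t\ge\max\{r_t,s_j\}$, condition (5) holds with $q=20M/\mu$.

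Moreover $r_0\le\rho$, and (F2) gives $r_{t+1}\le2r_t+\Delta/L\le2.1\max\{r_t,\rho\}$. Lemma 2 therefore applies, with $q=20\sqrt\kappa$.

**The first $\lceil n/2\rceil$ workers.** Put $j_0=\lceil n/2\rceil$. In a round with fewer than $j_0$ retained poisoned workers, Lemma 1 applies with $C=1-1/n$. Both $F(\theta_0)$ and the resulting $E$ are at most $\mu\rho^2/2$. Hence $\ell_t=\rho$ up to and including the first round by which $j_0$ distinct poisoned workers have been retained.

If $p'<j_0$, this gives $r_t\le\rho$ for all $t\le T$. Otherwise $s_1=\dots=s_{j_0}=\rho$, and
$$U_{j_0}=\frac{n+qj_0}{n-j_0}\,\rho\le(3+2q)\rho\le43\sqrt\kappa\,\rho.$$
Every index in the product of Lemma 2 also occurs in (2), and $q+1\le21\sqrt\kappa$. Thus
$$\max_{t\le T}r_t\le91\sqrt\kappa\,\rho\,P(21\sqrt\kappa)^2.$$
Since $T$ is arbitrary, the theorem follows. ∎

## Appendix F: Proof of Theorem 3

**Upper bound.** Take $\theta^*=0$. The case $r_0=0$ follows from (N1). Otherwise set $\rho=r_0$, $\ell_t=\max\{\rho,r_t\}$ and $M=L$. Facts (F1) and (F2) are immediate, and (F3) follows by applying (12) to each honest loss.

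The verification of the hypotheses of Lemma 2 in Appendix E used only these facts, $r_0\le\rho$ and Assumption 1. So the lemma applies with $q=20\kappa$. Taking $j_0=0$ and using Bernoulli's inequality,
$$\sup_tr_t\le2.1\,r_0\prod_{k=n-p}^{n-1}\Big(1+\frac{21\kappa}k\Big)^2\le2.1\,r_0\prod_{k=n-p}^{n-1}\Big(1+\frac1k\Big)^{42\kappa}=2.1\,r_0\Big(\frac n{n-p}\Big)^{42\kappa}.$$

**Lower bound.** Normalize $L=1$ and $\mu=1/\kappa$. Put $a=\lceil7n/\kappa\rceil$ and $\tau_l=(3/2)^l$. Note that $aN\le p<n$, which implies $\mu<1/7$. We specify losses on $\mathbb R$ through their derivatives.

- For $l=0,\dots,N-1$, *honest group* $l$ consists of $a$ workers with derivative $\mu x+(1-\mu)(x-\tau_l)_+$.
- Another $n-aN$ honest workers, called *soft*, have derivative $\mu x$.
- For $l=0,\dots,N-1$, *pusher group* $l$ consists of $a$ poisoned workers with derivative $-\tau_l/2$.
- All remaining workers have derivative $x$.

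This is possible because $m-p\ge n$. Assumptions 1 and 3 hold with $\theta^*=0$.

Suppose that $x>\tau_l$, where $l\le N$, and let $l'<l$. The honest groups $0,\dots,l'$ and the workers with derivative $x$ all report at least $x-\tau_{l'}>\tau_{l'}/2$. So the messages of norm at most $\tau_{l'}/2$ come from $a(l'+1)$ pushers and at most $n-a(l'+1)$ other workers. By (N2), pusher group $l'$ is retained. The retained pushers therefore contribute at most
$$-a\sum_{l'<l}\tau_{l'}/2=-a(\tau_l-1)$$
to $nG$.

At most $n-al$ non-pushers are retained. Their messages are positive and are the smallest among the non-pushers. Their sum is thus at most the sum over the $n-al$ workers that are soft or lie in honest groups $l,\dots,N-1$.

For $\tau_l<x\le\tau_{l+1}$ with $4\le l\le N-1$, it follows that
$$nG\le n\mu x+a(x-\tau_l)-a(\tau_l-1)\le a\Big(1-\frac27\tau_l\Big)\le-\frac25a,$$
where we used $n\mu\le a/7$ and $\tau_4>5$. For $x>\tau_N$, it follows that $G\le\mu x$, so the next iterate exceeds $(1-\mu)\tau_N>\tau_{N-1}$.

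Start at $x_0=\tau_5$. While it lies in $(\tau_4,\tau_N]$, the iterate increases by at least $2a\eta_t/(5n)$ per round. Since $\sum_t\eta_t=\infty$, it eventually passes $\tau_N$. It then stays above $\tau_{N-1}=(3/2)^{N-6}x_0$ forever. ∎

## References

[1] G. Zhou, P. Xu, Y. Wang, and Z. Tian, "Robust distributed learning against both distributional shifts and Byzantine attacks," arXiv:2210.16682, 2022.

[2] A. Ghosh, R. K. Maity, S. Kadhe, A. Mazumdar, and K. Ramchandran, "Communication-efficient and Byzantine-robust distributed learning," in *Proc. ITA*, 2020.

[3] N. Gupta and N. H. Vaidya, "Fault-tolerance in distributed optimization: The case of redundancy," in *Proc. PODC*, 2020.

[4] S. Liu, N. Gupta, and N. H. Vaidya, "Approximate Byzantine fault-tolerance in distributed optimization," in *Proc. PODC*, 2021.

[5] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and G. Rizk, "Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity," arXiv:2309.13591, 2023.

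[6] B. Ruan, X. Wang, and Y.-F. Liu, "Byzantine-robust distributed SGD: A unified analysis and tight error bounds," arXiv:2604.10179, 2026.

[7] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity," arXiv:2602.03329, 2026.

[8] S. Farhadkhani, R. Guerraoui, L.-N. Hoang, and O. Villemaud, "An equivalence between data poisoning and Byzantine gradient attacks," in *Proc. ICML*, 2022.

[9] S. Farhadkhani, R. Guerraoui, N. Gupta, and R. Pinot, "On the relevance of Byzantine robust optimization against data poisoning," arXiv:2405.00491, 2024.

[10] T. Boudou, B. Le Bars, N. Gupta, and A. Bellet, "Tight stability bounds for robust distributed learning: Byzantine failures hurt generalization more than data poisoning," arXiv:2506.18020, 2025.

[11] T. Boudou, B. Le Bars, N. Gupta, and A. Bellet, "Dangerous liaisons of convex learning and non-affine aggregation," arXiv:2606.28123, 2026.

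[12] B. I. P. Rubinstein et al., "ANTIDOTE: Understanding and defending against poisoning of anomaly detectors," in *Proc. IMC*, 2009.

[13] M. Kloft and P. Laskov, "Security analysis of online centroid anomaly detection," *J. Mach. Learn. Res.*, vol. 13, 2012.

[14] B. T. Polyak, *Introduction to Optimization*. Optimization Software, 1987.

[15] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
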